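# Exact Sample Size Asymptotics for Analytic Feedforward Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to within a factor $1+o(1)$, the probability that the training error of some network in a given architecture departs from its true error by $\epsilon$. Turmon and Fine estimated this probability by passing to a Gaussian field and applying the Poisson clumping heuristic, assuming that the variance of the loss has a single, nondegenerate, interior maximum. We work with the training error itself and, for analytic activation functions, drop that assumption altogether.

For bounded data and fixed $\epsilon$, under a nonlattice condition, the probability is asymptotic to $A\,n^{(\alpha-1)/2}(\log n)^m e^{-nI^*}$. Here $\alpha$ is a rational number between zero and the number of weights, $m$ is a nonnegative integer, and both are determined by a covering number. As the confidence level rises, this fixes the required sample size to within one sample. For twice differentiable networks with a nondegenerate variance maximum, we prove that the Turmon–Fine determinant is the correct prefactor for all $n^{-1/2}\ll\epsilon\ll1$, although their Gaussian exponent is in general correct only for $\epsilon\ll n^{-1/3}$.

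## 1 Introduction

### 1.1 Background

A network is fitted on a training set and judged on new data. Since the fitted weights depend on the training set, the two errors have to be compared for all weights at once. A sample is large enough when a serious mismatch anywhere in weight space has become unlikely. Turmon and Fine [24] proposed to compute the probability of such a mismatch for the data distribution at hand, by viewing mismatches as arriving in clumps of similar networks [2]. Their answer is the probability for the single worst network, multiplied by a factor that counts the clumps.

Their formula concerns a Gaussian approximation, whereas a fixed tolerance and a growing sample lead to large deviations. It also requires the worst network to be unique, interior and nondegenerate. Hidden units can be permuted, duplicated or switched off, so this requirement is not natural for networks. Our main result, Theorem 3, removes both restrictions for networks with analytic activations, such as the logistic function and tanh.

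### 1.2 Problem Setup

The samples $z_i=(x_i,y_i)$, $1\le i\le n$, are i.i.d. with a law $P$ of compact support $\mathcal Z$. Weights range over a compact set $\mathcal W\subset R^d$. The net $\eta(x;w)$ has true error $\mathcal E(w)=E(\eta(x;w)-y)^2$ and training error $\nu_{\mathcal T}(w)$. With $f_w(z)=(\eta(x;w)-y)^2-\mathcal E(w)$, the quantity to be found is

$$\pi_n(\epsilon)=P\Big(\sup_{w\in\mathcal W}[\nu_{\mathcal T}(w)-\mathcal E(w)]\ge\epsilon\Big)=P\Big(\sup_{w\in\mathcal W}\sum_{i=1}^n f_w(z_i)\ge n\epsilon\Big).$$

Call a family of mean-zero functions $f_w\in C(\mathcal Z)$ *smooth* if $w\mapsto f_w$ is $C^2$ near $\mathcal W$. Call it *analytic* if this map is real analytic near $\mathcal W$ and $\mathcal W$ is subanalytic, for instance a ball or a box. Activations that are $C^2$ give a smooth family, and analytic activations on such a $\mathcal W$ give an analytic one. All families below are smooth, and nothing else about their form is used. The results therefore also apply to $-f_w$, to two-sided deviations (take two copies of $\mathcal W$), and to losses divided by a nonvanishing standard deviation.

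Put $b=\epsilon\sqrt n$, $\sigma^2(w)=Ef_w^2$, and assume $\bar\sigma=\max\sigma>0$. Let $Z$ be the centered Gaussian field with covariance $Ef_wf_u$, and $\bar\Phi$ the standard normal tail. Define

$$\psi_w(\lambda)=\log Ee^{\lambda f_w},\qquad I(w)=\sup_{\lambda\ge0}[\lambda\epsilon-\psi_w(\lambda)],\qquad I^*=\min_{\mathcal W}I .$$

The minimum exists by lower semicontinuity. We let $n\to\infty$ in one of two regimes.

* **(F)** The tolerance $\epsilon>0$ is fixed and *regular*: at every minimizer $w$ of $I$, the law of $f_w$ is nonlattice and $P(f_w>\epsilon)>0$.
* **(S)** The tolerance shrinks: $\epsilon\to0$ and $b\to\infty$. No lattice condition is imposed.

If the law of $y$ given $x$ has no atoms, the losses have none, and every $\epsilon$ with $0<\epsilon<\max_{w,z}f_w(z)$ is regular. Above this range $\pi_n(\epsilon)=0$.

The letters $c,C$ denote positive constants independent of $n$ and, in (S), of $\epsilon$. The sign $\asymp$ means equality up to such constants. Norms are those of $L^p(P)$.

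## 2 Known Results

The inequalities of Vapnik [25] and Talagrand [23] bound uniform deviations for every $P$, but do not give their asymptotics for a particular $P$. Suppose $\sigma$ has a unique maximum at an interior point $\bar w$, and set $\Lambda=-E[f_{\bar w}\nabla^2f_{\bar w}]$ and $\Gamma=E[\nabla f_{\bar w}\nabla f_{\bar w}^T]$. Theorem 1 of [24] is the heuristic estimate

$$P\Big(\sup_w Z(w)\ge b\Big)\simeq\frac{|\Lambda|^{1/2}}{|\Lambda-\Gamma|^{1/2}}\,\frac{\bar\sigma}{b\sqrt{2\pi}}\,e^{-b^2/2\bar\sigma^2}.\tag{1}$$

The matrix $\Lambda-\Gamma=-\frac12\nabla^2\sigma^2(\bar w)$ is in general only semidefinite, so its invertibility is a further assumption.

For Gaussian fields, (1) is a theorem under such nondegeneracy conditions; see Piterbarg [22, Theorem 8.2]. Kuriki, Takemura and Taylor [18] allow a nondegenerate manifold of maxima for fields with a finite Karhunen–Loève expansion, and Cheng [9] allows maxima on the boundary of a rectangle. Kobelkov and Piterbarg [16] allow very general behavior of the variance at a unique maximum of a locally stationary field. Novikov [21] finds logarithmic factors for a variance containing a product term.

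Chan and Lai [8] and Nardi, Siegmund and Yakir [20] treat approximately Gaussian fields, and [17] gives relative Gaussian approximations for finite maxima. These results concern levels at which the tails are still Gaussian. For fixed $\epsilon$, one network is covered by the theorem of Bahadur and Rao [4], and finite-dimensional sums by [3, 5]. In infinite dimensions there are precise results for smooth Laplace functionals, including degenerate ones [1, 6], and for convex target sets [12]. Our target set is the complement of a convex set, is in general infinite-dimensional, and need not have a smooth boundary.

Power-logarithm laws for analytic networks are familiar from Watanabe's theory of marginal likelihoods [28], which suggested the form of our answer. That theory concerns an integral over the weights. To our knowledge, no such law has been established for the supremum $\pi_n(\epsilon)$.

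Our proof uses the Pickands–Piterbarg double sum [22], and a change of measure combined with a local limit theorem, as in the work of Siegmund and Yakir (see [20]). The step that handles singular networks is a finite-rank approximation whose distortion decays so quickly that even the leading constant is preserved.

## 3 Applying an Exponential Tilt

We first set aside weights that cannot matter. In (S) let $K=\{w\in\mathcal W:\sigma(w)\ge\bar\sigma/2\}$. In (F) let $K$ be the intersection of $\mathcal W$ with a finite union of closed balls whose interiors cover the minimizers of $I$, and on which $P(f_w>\epsilon)>0$.

For $w\in K$ let $\lambda_w$ solve $\psi_w'(\lambda_w)=\epsilon$, and put

$$g_w=\lambda_wf_w,\qquad q_w=e^{g_w-\psi_w(\lambda_w)},\qquad \xi_w=g_w-\lambda_w\epsilon=\log q_w-I(w),\qquad \ell_w=\sum_{i=1}^n\xi_w(z_i).$$

A mismatch at $w$ is the event $\ell_w\ge0$. For compact $S\subset K$ write $B_S=\{\max_S\ell_w\ge0\}$. Let $E_w$ denote expectation when the samples have density $q_w$. Then $E_w\ell_w=0$, and $P(B)=e^{-nI(w)}E_w[e^{-\ell_w};B]$ for every event $B$. With $s_w^2=E_w\ell_w^2$, the Bahadur–Rao approximation to $P(\ell_w\ge0)$ is

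$$p(w)=\frac{e^{-nI(w)}}{s_w\sqrt{2\pi}} .$$

The ratio $\tau_w=\lambda_w/\epsilon$ solves $\psi_w'(\epsilon\tau)/\epsilon=1$. The left side is analytic in $(\epsilon,\tau,f_w)$, including at $\epsilon=0$, where $f_w$ is regarded as a mean-zero element of $C(\mathcal Z)$. Its $\tau$-derivative is positive. By the implicit function theorem,

$$\tau_w,\qquad I(w)/\epsilon^2,\qquad \varphi_w:=2(\sqrt{q_w}-1)/\epsilon,\qquad a(w):=b/s_w\tag{2}$$

are analytic functions of $(\epsilon,f_w)$. In (S) this holds down to $\epsilon=0$, where their values are

$$1/\sigma^2(w),\qquad 1/(2\sigma^2(w)),\qquad \varphi^0_w:=f_w/\sigma^2(w),\qquad \sigma(w).\tag{3}$$

Analytic maps are Lipschitz on compact sets. Hence, uniformly on $K$, we have $\lambda_w\asymp\epsilon$, $q_w\asymp1$, $s_w\asymp b$ and $\|g_w-g_u\|_\infty\le C\epsilon|w-u|$.

The dependence between networks will be described by the centered Gaussian field $X$ with covariance $4nE\sqrt{q_wq_u}$. Its canonical distance is

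$$\rho(w,u)=2\sqrt n\,\|\sqrt{q_w}-\sqrt{q_u}\|_2=b\|\varphi_w-\varphi_u\|_2\asymp\sqrt n\,\|g_w-g_u\|_2 .\tag{4}$$

The last comparison holds because $g_w-g_u$ has mean zero and differs from $\log(q_w/q_u)$ by a constant of size $O(\|g_w-g_u\|_2)$. Define

$$M_w=p(w)e^{X(w)-2n},\qquad M_S=\max_{w\in S}M_w,\qquad \Theta(S)=EM_S .$$

This is a Hüsler–Reiss exponent function [14], or a weighted Wills functional [27]. Weighting by $e^{X(u)-2n}$ shifts the mean of $X$, so that for any $u\in K$

$$\Theta(S)=E\max_{w\in S}\,p(w)\exp\big(X(w)-X(u)-\rho(w,u)^2/2\big).\tag{5}$$

Our aim is to show that $\pi_n(\epsilon)\sim\Theta(K)$.

We use Dudley's inequality [26, Theorem 8.1.6] in the following form. Suppose a continuous centered process $Y$ on $S$ vanishes at one point, and its increments are subgaussian with scale $C|\chi(w)-\chi(u)|$, where $\chi(S)\subset R^k$ has diameter at most $\delta$. Then

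$$Ee^{t\sup_SY}\le Ce^{Ct^2\delta^2}\qquad(t\ge0).\tag{6}$$

For sums of bounded variables the increment condition follows from Hoeffding's lemma.

**Lemma 1 (Localization)** *In both regimes $\min_KI=I^*$ for large $n$, and $0\le\pi_n(\epsilon)-P(B_K)\le Ce^{-nI^*-cb^2}$.*

*Proof.* The closure of $\mathcal W\setminus K$ is covered by boundedly many sets, on each of which a single $\lambda\in[0,C\epsilon]$ gives $\lambda\epsilon-\psi_w(\lambda)\ge I^*+c\epsilon^2$. In (F) this follows from compactness. In (S) take $\lambda=\epsilon/\bar\sigma^2$, and use $\psi_w(\lambda)\le\lambda^2\bar\sigma^2/8+O(\epsilon^3)$ and $I^*\le\epsilon^2/2\bar\sigma^2+O(\epsilon^3)$.

Cut these sets into $O(b^d)$ pieces $S$ of diameter at most $1/b$, and pick $u\in S$. Under the density $e^{\lambda f_u-\psi_u(\lambda)}$, Jensen's inequality bounds the mean of $\lambda(f_w-f_u)$ by $\psi_w(\lambda)-\psi_u(\lambda)$. So (6), with $\chi(w)=bw$, gives

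$$E\exp\Big(\lambda\sup_S\sum_if_w(z_i)\Big)\le C\sup_Se^{n\psi_w(\lambda)}.$$

Apply Markov's inequality and sum over the pieces. ∎

## 4 The Probability of a Single Clump

A *chart* is a continuous map $\chi=\chi_n:K\to R^k$, with $k$ fixed, such that

$$|\chi|\le Cb,\qquad \sqrt n\,\|g_w-g_u\|_\infty\le C|\chi(w)-\chi(u)|.$$

The map $\chi(w)=bw$ is always a chart. Fix a chart. The *width* of a compact set $S\subset K$ is the diameter of $\chi(S)$. A *base* of $S$ is a minimizer $u$ of $I$ on $S$, and we put

$$\beta(S)=b^{-1}e^{-nI(u)}\asymp p(u).$$

For $w\in S$, Jensen's inequality gives

$$E_u(\ell_w-\ell_u)=nE_u\log(q_w/q_u)-n[I(w)-I(u)]\le0.\tag{7}$$

If the width is bounded, then $\|g_w-g_u\|_\infty$ and $\|\log(q_w/q_u)\|_\infty$ are $O(n^{-1/2})=o(\epsilon)$. Hence $s_w/s_u\to1$ uniformly on $S$.

The next lemma recovers the factor $1/b$ that a Chernoff bound would lose.

**Lemma 2 (Smoothing)** *Let the samples have law $Q\ll P$. Let $T=\sum_i\zeta(z_i)$, where $\|\zeta\|_\infty\le C\epsilon$ and $\mathrm{Var}_Q\,\zeta\ge c\epsilon^2$. Let*

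$$V=\max_{w\in S}\,[\ell_w-\ell_u-E_Q(\ell_w-\ell_u)],$$

*where $u\in S$ and $S$ has width at most $\delta$, or let $V$ be the average of two such variables. Then for $t\ge0$ and real $x$,*

$$E_Q[e^{-T+tV};\,T+V+x\ge0]\le Cb^{-1}e^{x+C(t+2)^2\delta^2}.$$

*Proof.* Split the sample in half, so that $T=T'+T''$ and $0\le V\le V'+V''$. By the Berry–Esseen theorem, each of $T',T''$ falls in any unit interval with probability at most $C/b$. Now $2e^{(t+2)V}\le e^{2(t+2)V'}+e^{2(t+2)V''}$, and each term on the right is independent of one half of the sample. By (6), every unit interval $J$ therefore satisfies

$$E_Q[e^{(t+2)V};\,T\in J]\le Cb^{-1}e^{C(t+2)^2\delta^2}.$$

The event $T+V+x\ge0$ is covered by the events $\{i\le V<i+1,\ j-i-1\le T+x<j-i\}$ with integers $i,j\ge0$. On each of them $e^{-T}\le e^{x+1-i-j}e^{2V}$. Sum over $i$ and $j$. ∎

**Lemma 3 (Small sets and pairs)** *Let $S,S'$ have widths at most $\delta\le1$ and bases $u,v$. Fix $\gamma>0$. For large $n$:*

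*(a) $P(B_S)\le C\beta(S)$ and $\Theta(S)\asymp\beta(S)$.*

*(b) Both $P(B_S,\ \ell_u<-\gamma)$ and $E[M_S;\ M_S>e^\gamma M_u]$ are at most $Ce^{-\gamma/2\delta}\beta(S)$.*

*(c) Both $P(B_S\cap B_{S'})$ and $E\min(M_S,M_{S'})$ are at most $C\sqrt{\beta(S)\beta(S')}\,e^{-\rho(u,v)^2/16}$.*

*Proof.* Under $E_u$ we have $\max_S\ell_w\le\ell_u+V$ by (7). Lemma 2 with $T=\ell_u$ and $t=0$ bounds the probability in (a). The event in (b) forces $V>\gamma$, so we take $t=1/\delta$ there.

On the Gaussian side, $M_S\le(1+o(1))M_ue^U$ with $U=\max_S[X(w)-X(u)]$. The shift used in (5) can only lower $U$. Thus $p(u)\le\Theta(S)\le2p(u)Ee^U$, and the expectation in (b) is at most $2p(u)E[e^U;U>\gamma/2]$. Now apply (6).

For (c), write $\rho=\rho(u,v)$ and $r=E\sqrt{q_uq_v}=1-\rho^2/8n$. Let $Q$ have density $q=\sqrt{q_uq_v}/r\asymp1$. By Cauchy–Schwarz, $\|q-q_u\|_1\le C\rho/\sqrt n$. With (7), this gives for $w\in S$

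$$E_Q(\ell_w-\ell_u)\le n\|g_w-g_u\|_\infty\|q-q_u\|_1\le C\rho ,$$

and likewise on $S'$. Let $T=(\ell_u+\ell_v)/2$, and let $V$ be the average of the two centered maxima. Then

$$P(B_S\cap B_{S'})\le r^ne^{-n[I(u)+I(v)]/2}\,E_Q[e^{-T};\,T+V+C\rho\ge0].$$

If $\rho\le c_1b$ with $c_1$ small, then $\|g_u+g_v\|_2\ge c\epsilon$ by (4), and Lemma 2 bounds the expectation by $Ce^{C\rho}/b$. If $\rho>c_1b$, the expectation is at most $e^{C\rho}E_Qe^V\le C\rho e^{C\rho}/b$. Since $r^n\le e^{-\rho^2/8}$, the first bound in (c) follows.

For the second, use $\min(M_S,M_{S'})\le2\sqrt{M_uM_v}\,e^{(U+U')/2}$, where $U'$ is the analog of $U$ for $S'$. We have $E\sqrt{M_uM_v}=\sqrt{p(u)p(v)}\,e^{-\rho^2/8}$. Weighting by $\sqrt{M_uM_v}$ shifts $X(w)-X(u)$, for $w\in S$, by

$$-\tfrac12\rho(w,u)^2+\tfrac12\mathrm{Cov}\big(X(w)-X(u),\,X(v)-X(u)\big)\le C\rho,$$

and likewise on $S'$. Inequality (6) finishes the proof. ∎

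**Lemma 4 (Clump probability)** *Fix $R$. Uniformly over compact $S\subset K$ of width at most $R$,*

$$P(B_S)=\Theta(S)+o(\beta(S))+O(e^{-b}\beta(K)).$$

*Proof.* Consider any sequence of such sets, with bases $u$. By Lemma 3(a), $P(B_S)$ and $\Theta(S)$ are $O(\beta(S))$. We may therefore assume $\beta(S)\ge e^{-b}\beta(K)$. In (F), every limit point of $u$ then minimizes $I$.

*Finite sets.* Suppose first that $S=\{u_0=u,u_1,\dots,u_J\}$ with $J$ bounded. We show that for fixed $\gamma\ge0$,

$$P(\max_S\ell_w\ge-\gamma)=e^\gamma\Theta(S)+o(\beta(S)).\tag{8}$$

Put $h_j=n[I(u_j)-I(u)]$. Passing to a subsequence, assume that $J$ is constant, that $u$ and all $\rho(u_i,u_j)$ converge, and that each $h_j$ converges in $[0,\infty]$. Points with $h_j\to\infty$ contribute $o(\beta(S))$ to both sides, by Lemma 2. We discard them.

Let $\theta_j=\log(q_{u_j}/q_u)$, which is uniformly $O(n^{-1/2})$. Set $T=\ell_u$ and $D_j=\ell_{u_j}-\ell_u=\sum_i\theta_j(z_i)-h_j$. Expanding the identity $E_ue^{\theta_j}=1$ and formula (4) gives

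$$nE_u\theta_j=-\tfrac n2E_u\theta_j^2+o(1),\qquad nE_u(\theta_i-\theta_j)^2=\rho(u_i,u_j)^2+o(1).$$

Moreover,

$$0=E_{u_j}\xi_{u_j}=E_u[e^{\theta_j}(\xi_u+\theta_j-h_j/n)]=E_u[\xi_u\theta_j]+O(1/n).$$

Thus $\mathrm{Cov}_u(T,D_j)=O(1)=o(s_u)$. By Lindeberg's theorem, $(T/s_u,D)$ converges in law under $E_u$ to a pair of independent variables. The first is standard normal. The second, $D^\infty$, is also the limit in law of $(X(u_j)-X(u)-\rho(u_j,u)^2/2-h_j)_j$. By (5), $\Theta(S)/p(u)\to Ee^{\max D^\infty}$.

We make this convergence local in $T$ by the Fourier argument of [7, Chapter 10]. For a fixed vector $v$, and $t$ in any bounded interval,

$$|E_ue^{itT+iv\cdot D}|\le Ce^{-ct^2b^2}.\tag{9}$$

Indeed, when $|t|\epsilon$ is small, the one-sample characteristic function has modulus at most $\exp(-c\,\mathrm{Var}_u(t\xi_u+v\cdot\theta))\le\exp(-ct^2\epsilon^2+C/n)$. This covers (S). For the remaining $t$ in (F), that function converges uniformly to the characteristic function of a nonlattice law, so its modulus stays below $1-c$.

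Let $\mu_n$ be $s_u\sqrt{2\pi}$ times the law of $(T,D)$. Fourier inversion, (9) and dominated convergence give

$$\int\omega(x)e^{iv\cdot D}\,d\mu_n\to\int\omega(x)\,dx\cdot Ee^{iv\cdot D^\infty}$$

for every continuous integrable $\omega$ with compactly supported Fourier transform. Apply this to $e^{itx}\omega_0(x)$, where

$$\omega_0(x)=\frac{\sin^2x}{x^2}+\frac{\sin^2(x-1)}{(x-1)^2}\asymp\frac1{1+x^2}.$$

By Lévy's continuity theorem, $\omega_0\mu_n$ converges weakly to $\omega_0(x)dx\otimes\mathrm{law}(D^\infty)$. Now

$$\frac{P(\max_S\ell_w\ge-\gamma)}{p(u)}=\int e^{-x}\,1\{x+\max D+\gamma\ge0\}\,d\mu_n .$$

Insert a continuous cutoff that equals one for $\max D\le L$ and zero for $\max D\ge L+1$. The integrand divided by $\omega_0$ is then bounded, and continuous almost everywhere for the limit measure. Since $\max D\le V$ by (7), Lemma 2 with $t=1$ shows that the cutoff changes the integral by $O(e^{-L})$. The integral therefore tends to $e^\gamma Ee^{\max D^\infty}$, which proves (8).

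*General sets.* Cover $S$ by $O(\delta^{-k})$ compact subsets of width at most $\delta$. Let $F$ consist of their bases and $u$. By Lemma 3(b) and (8), both $P(B_S)$ and $\Theta(S)$ lie between $\Theta(F)-o(\beta(S))$ and

$$e^\gamma\Theta(F)+\big[C\delta^{-k}e^{-\gamma/2\delta}+o(1)\big]\beta(S).$$

Here $\Theta(F)\le\Theta(S)\le C\beta(S)$. Let $n\to\infty$, then $\delta\to0$, then $\gamma\to0$. ∎

## 5 Clumping for Smooth Networks

When the worst network is nondegenerate, one clump carries the whole probability. Lemma 4 then gives a rigorous form of (1) for the training error.

**Theorem 1** *Let the family be smooth.*

*(i) In (S), suppose $\sigma$ has a unique maximum at an interior point $\bar w$, and $\Lambda-\Gamma$ is positive definite. Then*

$$\pi_n(\epsilon)\sim\frac{|\Lambda|^{1/2}}{|\Lambda-\Gamma|^{1/2}}\,\frac{\bar\sigma}{b\sqrt{2\pi}}\,e^{-nI^*}.$$

*(ii) In (F), suppose $I$ has a unique minimum at an interior point $u$, with positive definite Hessian $H$. Let $J$ be the Fisher information of the family $q_w$ at $u$. Then*

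$$\pi_n(\epsilon)\sim\frac{|H+J|^{1/2}}{|H|^{1/2}}\,p(u).$$

*Proof.* Put $h=(I-I^*)/\epsilon^2$. By (2) and (3), in both cases $h$ has a unique zero $u$ for large $n$, and $h(w)\ge c|w-u|^2$ on $K$. In (i), $u\to\bar w$. Uniformly for bounded $x,x'$,

$$b^2h(u+x/b)\to\tfrac12x^TH_0x,\qquad \rho(u+x/b,u+x'/b)^2\to(x-x')^TJ_0(x-x').$$

Here $(H_0,J_0)=(H,J)/\epsilon^2$ in (ii). In (i), $(H_0,J_0)=(\Lambda-\Gamma,\Gamma)/\bar\sigma^4$, since $\nabla\sigma(\bar w)=0$.

Use the chart $\chi(w)=bw$. Summing Lemma 3(a) over cubes shows that the weights with $|w-u|\ge R/b$ contribute at most $Ce^{-cR^2}p(u)$. On the ball $S=\{|w-u|\le R/b\}$, Lemma 4 and (5) give

$$\frac{P(B_S)}{p(u)}\to E\max_{|x|\le R}\exp\big(x^TG-\tfrac12x^T(H_0+J_0)x\big),\qquad G\sim N(0,J_0).$$

The passage to the limit is justified because the rescaled Gaussian fields have increments of size $O(|x-x'|)$, hence are tight, and (6) gives uniform integrability. As $R\to\infty$ the right side increases to

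$$E\exp\big(\tfrac12G^T(H_0+J_0)^{-1}G\big)=|H_0+J_0|^{1/2}/|H_0|^{1/2}.$$

Finally, use Lemma 1 and, in (i), $s_u\sim b/\bar\sigma$. ∎

**Remark 1.** In (i), expansion in $\epsilon$ gives

$$nI^*=\frac{b^2}{2\bar\sigma^2}-\Big(\frac{Ef_{\bar w}^3}{6\bar\sigma^6}+o(1)\Big)\frac{b^3}{\sqrt n}.$$

If $Ef_{\bar w}^3\ne0$, the right side of (1) is thus asymptotic to $\pi_n(\epsilon)$ exactly when $b=o(n^{1/6})$. Its determinant factor stays correct throughout $b=o(n^{1/2})$.

## 6 Clumping for Analytic Networks

When the parameterization is singular, distant weights may describe nearly the same network, and $bw$ is a poor chart. Analyticity supplies a better one. The division argument below is a form of Cartan's theorem on ideals with bounds; see [13, Chapter II].

**Lemma 5 (Finite rank)** *Let $F$ be a real analytic map into $C(\mathcal Z)$, defined near a compact set $K'\subset R^{d'}$. Write $Y(w,u)=F(w)-F(u)$.*

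*(i) There is an orthogonal projection $\Pi$ of finite rank in $L^2(P)$ such that $\|Y\|_\infty\le C\|\Pi Y\|_2$ on $K'\times K'$.*

*(ii) There are orthogonal projections $\Pi_j$ of finite ranks $N_j\ge1$, and numbers $\kappa_j>1$ with $\kappa_j^{N_j}\to1$, such that $\|Y\|_2\le\kappa_j\|\Pi_jY\|_2$ on $K'\times K'$.*

*Proof.* Fix a point of $K'\times K'$ and extend $Y$ holomorphically around it. For real $e\in L^1(P)$ put $Y_e=E[Ye]$. The ring of holomorphic germs is Noetherian, so the ideal generated by all the $Y_e$ is generated by some $Y_{e_1},\dots,Y_{e_r}$.

For large integers $L$, consider the set of $e$ for which

$$Y_e=\sum_{i=1}^r\gamma_iY_{e_i}\tag{10}$$

holds on the polydisc of radius $1/L$, with holomorphic coefficients $|\gamma_i|\le L$. These sets are convex and symmetric, they exhaust $L^1$, and they are closed by Montel's theorem. By Baire's theorem one of them contains a ball about zero. Hence (10) can always be solved on one fixed polydisc $\Delta$, with $|\gamma_i|\le C\|e\|_1$.

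By duality, $\|Y\|_\infty\le C\sum_i|Y_{e_i}|$ at the real points of $\Delta$. Choose bounded $e_i'$ with $C\sum_i\|e_i-e_i'\|_1\le1/2$. Then $\|Y\|_\infty\le2C\sum_i|Y_{e_i'}|$. This is (i) locally, with $\Pi$ the projection onto the span of the $e_i'$.

For $e\in L^2(P)$, let $\gamma^e$ be the holomorphic solution of (10) of least norm in $L^2(\Delta)^r$. It depends linearly on $e$, and $|\gamma^e|\le C\|e\|_2$ on the polydisc of half the radius. The $e$ for which $\gamma^e$ vanishes to order $j$ at the center form a closed subspace of codimension $O(j^{2d'})$. For these $e$, Schwarz's lemma gives $|\gamma^e|\le C2^{-j}\|e\|_2$ on the polydisc of a quarter the radius. At its real points, (10) and the local form of (i) yield

$$|Y_e|\le C2^{-j}\|e\|_2\|Y\|_\infty\le C2^{-j}\|e\|_2\|Y\|_2 .$$

If $\Pi_j$ projects onto the orthogonal complement of that subspace, then $\|Y-\Pi_jY\|_2\le C2^{-j}\|Y\|_2$.

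Cover $K'\times K'$ by finitely many such neighborhoods, and add the ranges of the projections. This gives (i), and it gives (ii) with $N_j=O(j^{2d'})$ and $\kappa_j=1+O(4^{-j})$. ∎

The clumps can now be added up.

**Theorem 2** *For an analytic family, $\pi_n(\epsilon)\sim\Theta(K)$ in both (F) and (S).*

*Proof.* Apply Lemma 5(i) to $F(\tau,w)=\tau f_w$ on $[0,C]\times K$. Since $g_w=\epsilon F(\tau_w,w)$, the map $\chi(w)=\sqrt n\,\Pi g_w$ is a chart. By (4), it also satisfies $\rho(w,u)\ge c|\chi(w)-\chi(u)|$.

Tile $R^k$ by closed cubes of diameter one. Let $S_1,S_2,\dots$ be their nonempty preimages, of which there are $O(b^k)$. Let $u_j$ be a base of $S_j$, and order the sets so that $\beta_j=\beta(S_j)$ is nonincreasing. Put $\Sigma=\sum_j\beta_j$. Let $U_j$ be the union of those $S_i$ with $i>j$ and $|\chi(u_i)-\chi(u_j)|\le R$.

Start from the identity

$$P(B_K)=\sum_jP\Big(B_{S_j}\setminus\bigcup_{i>j}B_{S_i}\Big).$$

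At most $C(1+r)^k$ indices $i$ have $|\chi(u_i)-\chi(u_j)|\le r$. By Lemma 3(c), omitting the indices at distance more than $R$ changes the $j$th term by at most $Ce^{-cR^2}\beta_j$. Therefore

$$P(B_K)=\sum_j\big[P(B_{S_j\cup U_j})-P(B_{U_j})\big]+O(e^{-cR^2}\Sigma).$$

The same formula holds with $\Theta(S)$ in place of $P(B_S)$. Indeed, $\Theta(S)$ is the measure of $\tilde B_S=\{(x,X):0<x<M_S\}$ under the product of Lebesgue measure and the law of $X$. These sets satisfy $\tilde B_{S\cup S'}=\tilde B_S\cup\tilde B_{S'}$, and $\tilde B_S\cap\tilde B_{S'}$ has measure $E\min(M_S,M_{S'})$.

The sets $S_j\cup U_j$ and $U_j$ have width at most $2R+2$ and $\beta$-value at most $\beta_j$. Lemma 4 thus gives

$$|P(B_K)-\Theta(K)|\le\big[Ce^{-cR^2}+o(1)+O(b^ke^{-b})\big]\Sigma .$$

By Cauchy–Schwarz and Lemma 3(a,c),

$$C\Sigma\ \ge\ \Theta(K)\ \ge\ \frac{\big(\sum_j\Theta(S_j)\big)^2}{\sum_{i,j}E\min(M_{S_i},M_{S_j})}\ \ge\ c\Sigma .\tag{11}$$

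Let $n\to\infty$, then $R\to\infty$, and apply Lemma 1. ∎

## 7 Counting the Clumps

It remains to evaluate $\Theta(K)$. Let $G$ be the isonormal Gaussian process on $L^2(P)$. For continuous weights $p>0$ and a Lipschitz map $v:K\to L^2(P)$, put

$$\Psi(p,v)=E\max_{w\in K}\,p(w)\exp\big(G(v_w)-\|v_w\|_2^2/2\big).$$

Comparisons of the following kind are known [11, 19]. We include the short proof.

**Lemma 6 (Comparison)** *If $\|v_w-v_u\|_2\le\|v'_w-v'_u\|_2$ for all $w,u$, then $\Psi(p,v)\le\Psi(p,v')$. If $v$ takes values in an $N$-dimensional subspace, then*

$$\Psi(p,v)=(2\pi)^{-N/2}\int_{R^N}\max_wp(w)e^{-|y-v_w|^2/2}\,dy,\tag{12}$$

*and $\Psi(p,\kappa v)\le\kappa^N\Psi(p,v)$ for $\kappa\ge1$.*

*Proof.* For the first claim, finite index sets suffice. Let $C^t$ interpolate linearly between the two Gram matrices. Let $Y^t$ be Gaussian with covariance $C^t$ and means $\log p_i-C^t_{ii}/2$. For $r\ge1$, the function $F(x)=(\sum_ie^{rx_i})^{1/r}$ has derivatives satisfying $\sum_jF_{ij}=F_i$, and $F_{ij}\le0$ for $i\ne j$. Gaussian interpolation gives

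$$\frac d{dt}EF(Y^t)=-\frac14\sum_{i\ne j}(\dot C_{ii}+\dot C_{jj}-2\dot C_{ij})\,EF_{ij}(Y^t)\ge0 .$$

Let $r\to\infty$. Formula (12) follows by completing the square, and the last claim by substituting $y=\kappa y'$ in it. ∎

In particular $\Psi$ depends on $v$ only through its distances. With $h=(I-I^*)/\epsilon^2$, it follows that

$$\Theta(K)=\frac{e^{-nI^*}}{b\sqrt{2\pi}}\;\Psi\big(ae^{-b^2h},\,b\varphi\big).\tag{13}$$

We need one fact from real analytic geometry. The globally subanalytic sets include semialgebraic sets, compact subanalytic sets, and graphs of analytic functions over the latter. They are closed under products, Boolean operations and projections. Comte, Lion and Rolin [10] proved that the volume of the fibers of such a set, where finite, is a polynomial in globally subanalytic functions of the parameter and their logarithms. A globally subanalytic function of one large variable $b$ is a convergent Puiseux series. Consequently:

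**(V)** *If the fibers of a globally subanalytic subset of $[1,\infty)\times R^N$ have finite volume, then as $b\to\infty$ the volume of the fiber over $b$ is either eventually zero or asymptotic to $cb^r(\log b)^m$, with $c>0$, $r$ rational and $m$ a nonnegative integer.*

**Lemma 7 (Clump count)** *Let $K\subset R^d$ be compact and subanalytic. Let the real functions $a,h$ and the $C(\mathcal Z)$-valued map $\varphi$ be analytic near $K$, with $a>0$ and $\min_Kh=0$. Then, as $b\to\infty$,*

$$\Psi(ae^{-b^2h},b\varphi)\sim Ab^\alpha(\log b)^m$$

*for some $A>0$, rational $\alpha\in[0,d]$ and integer $m\ge0$. The conclusion is unchanged if the weights and distances are multiplied by factors tending uniformly to one. The number $\mathcal N(\delta)$ of $L^2$-balls of radius $\delta$ needed to cover $\varphi(\{h\le\delta^2\})$ satisfies*

$$\mathcal N(\delta)\asymp\delta^{-\alpha}|\log\delta|^m\qquad(\delta\to0).\tag{14}$$

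*Proof.* Suppose first that $\varphi$ takes values in $R^N$. Rescale $a$ so that $0\le-\log a\le L$. Define

$$V(b,s)=\mathrm{vol}\Big\{y:\min_w\big[b^2\big(\tfrac12|y-\varphi_w|^2+h(w)\big)-\log a(w)\big]\le s\Big\},$$

$$V_0(x)=\mathrm{vol}\Big\{y:\min_w\big[\tfrac12|y-\varphi_w|^2+h(w)\big]\le x\Big\}.$$

By (12),

$$\Psi(ae^{-b^2h},b\varphi)=(b/\sqrt{2\pi})^N\int_0^\infty e^{-s}V(b,s)\,ds.$$

The function $V_0(b^{-2})$ is positive, so it has the asymptotic form in (V). Also $V_0(x)\asymp x^{N/2}$ for large $x$. Hence $V_0(2x)\le CV_0(x)$ for all $x>0$. Since

$$V_0((s-L)/b^2)\le V(b,s)\le V_0(s/b^2),$$

the ratio $V(b,s)/V_0(b^{-2})$ is at most $C(1+s)^C$, and is at least one for $s\ge L+1$. For fixed $s$, (V) also applies to its numerator, so this bounded ratio converges. Dominated convergence gives $\Psi\sim c\,b^NV_0(b^{-2})$, which has the required form.

The $\sqrt2\delta$-neighborhood of $\varphi(\{h\le\delta^2\})$ has volume $\asymp\delta^N\mathcal N(\delta)$, and this volume lies between $V_0(\delta^2)$ and $V_0(2\delta^2)$. This proves (14). Since $1\le\mathcal N(\delta)\le C\delta^{-d}$, we get $0\le\alpha\le d$.

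For general $\varphi$, take $\Pi_j$ from Lemma 5(ii) and put $\Psi_j=\Psi(ae^{-b^2h},b\Pi_j\varphi)$. Let $\Psi$ denote the functional with perturbed weights and distances. For large $b$, its distances lie between $\kappa_j^{-1}$ and $\kappa_j^2$ times those of $b\Pi_j\varphi$. By Lemma 6,

$$(1-o(1))\,\kappa_j^{-N_j}\Psi_j\le\Psi\le(1+o(1))\,\kappa_j^{2N_j}\Psi_j .$$

All the $\Psi_j$ therefore have the same exponents $\alpha,m$. The upper and lower limits of $\Psi/[b^\alpha(\log b)^m]$ are positive and finite, and their ratio is at most $\kappa_j^{3N_j}\to1$. So the limit exists. It equals the limit of the leading constants of the $\Psi_j$, and thus does not depend on the perturbation. Finally, $\Pi_j$ is bi-Lipschitz on $\varphi(K)$, so (14) carries over. ∎

By (14) and this Euclidean embedding, changing $h$ or the metric by bounded factors does not change the order of $\mathcal N$. We arrive at the main result.

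**Theorem 3** *Let the family be analytic. No uniqueness, interior position or nondegeneracy of the worst network is assumed.*

*(i) For each regular $\epsilon$ there are $A>0$, a rational $\alpha\in[0,d]$ and an integer $m\ge0$ such that*

$$\pi_n(\epsilon)\sim A\,n^{(\alpha-1)/2}(\log n)^m\,e^{-nI^*}.\tag{15}$$

*The exponents are given by (14), where $\mathcal N(\delta)$ is the $\delta$-covering number of $\{w\in K:I(w)\le I^*+\delta^2\}$ in the distance $\|\sqrt{q_w}-\sqrt{q_u}\|_2$.*

*(ii) There are $A_0>0$, a rational $\alpha_0\in[0,d]$ and an integer $m_0\ge0$ such that, whenever $b\to\infty$ with $b=o(n^{1/6})$,*

$$\pi_n(\epsilon)\sim P\Big(\sup_wZ(w)\ge b\Big)\sim A_0\,b^{\alpha_0}(\log b)^{m_0}\,\bar\Phi(b/\bar\sigma).\tag{16}$$

*The exponents are given by (14) for the set $\{w:\sigma(w)\ge\bar\sigma-\delta^2\}$ and the distance $\|f_w-f_u\|_2$.*

*Proof.* In (F), the set $K$ is subanalytic. The functions $a,h,\varphi$ are analytic near $K$ and do not depend on $n$. Theorem 2, (13) and Lemma 7 give (i).

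For (ii), $K$ is again subanalytic, and $b^2\epsilon\to0$. By (2) and (3), uniformly on $K$,

$$p(w)\sim\bar\Phi(b/\bar\sigma)\,\frac{\sigma(w)}{\bar\sigma}\,e^{-b^2h^0(w)},\qquad h^0=\frac1{2\sigma^2}-\frac1{2\bar\sigma^2}.$$

The function $(\varphi_w-\varphi_w^0)/\epsilon$ is analytic in $(\epsilon,f_w)$, hence Lipschitz in $f_w$. With Lemma 5(i) applied to $f$, this gives

$$\|(\varphi_w-\varphi_u)-(\varphi^0_w-\varphi^0_u)\|_2\le C\epsilon\|f_w-f_u\|_\infty\le C\epsilon\|f_w-f_u\|_2 .$$

On the other hand, $\|\varphi^0_w-\varphi^0_u\|_2=\|f_w-f_u\|_2/[\sigma(w)\sigma(u)]$. So the distances of $\varphi$ and $\varphi^0$ agree up to a factor $1+O(\epsilon)$. Theorem 2 and Lemma 7, applied to $(\sigma/\bar\sigma,h^0,\varphi^0)$, show that $\pi_n(\epsilon)$ is asymptotic to the right side of (16).

For the Gaussian field, take any $b_j\to\infty$. The central limit theorem holds in $C(\mathcal W)$ for bounded Lipschitz families [15]. We can therefore choose $n_j\ge b_j^7$ so large that, up to errors of $\bar\Phi(b_j/\bar\sigma)/j$, the probability $P(\sup Z\ge b_j)$ lies between the two numbers $\pi_{n_j}((b_j\pm b_j^{-2})/\sqrt{n_j})$. Both are asymptotic to the right side of (16) at $b_j$. ∎

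**Remark 2.** Let $n_c$ be the least sample size from which on $\pi_n(\epsilon)\le e^{-L}$. By (15), $\pi_{n+1}/\pi_n\to e^{-I^*}<1$. Taking logarithms in (15) gives $n_0-o(1)\le n_c\le n_0+1+o(1)$ as $L\to\infty$, where

$$n_0=\frac1{I^*}\Big[L+\frac{\alpha-1}2\log\frac L{I^*}+m\log\log L+\log A\Big].$$

## 8 An Example

Fractional powers and logarithms occur even when the variance has a unique interior maximum. Let $z$ be uniform on the unit sphere of $R^3$, let $\mathcal W=[-1/2,1/2]^2$, and consider the analytic family

$$f_w(z)=\frac{z_0+w_1z_1+w_2z_2}{(1+r(w))\sqrt{1+|w|^2}},\qquad r(w)=w_1^4w_2^4+w_1^{12}+w_2^{12}.$$

Then $(1+r(w))f_w$ is uniform on $[-1,1]$, and every $\epsilon\in(0,1)$ is regular. Near the origin, $I-I^*$ and $\bar\sigma-\sigma$ are both $\asymp r$, and both distances in Theorem 3 are $\asymp|w-u|$.

The set $\{r\le\delta^2\}$ and its $\delta$-neighborhood lie between two sets of the form $\{|w_1w_2|\le c\delta^{1/2},\ |w_i|\le c\delta^{1/6}\}$. These have area $\asymp\delta^{1/2}|\log\delta|$. Hence $\mathcal N(\delta)\asymp\delta^{-3/2}|\log\delta|$, and

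$$\pi_n(\epsilon)\sim A\,n^{1/4}(\log n)\,e^{-nI^*},\qquad P\Big(\sup_wZ(w)\ge b\Big)\sim A_0\,b^{3/2}(\log b)\,\bar\Phi(b/\bar\sigma).$$

Here the denominator in (1) vanishes.

Analyticity cannot be weakened to infinite differentiability in Theorem 3. Take instead $r(w)=e^{-1/|w|^2}$. The family spans a three-dimensional space, so the conclusion of Lemma 5(i), and with it Theorem 2 and (11), still holds. Sets $S_j$ with base satisfying $|w|^2\le1/(2\log b)$ have $\beta_j\asymp\beta(K)$, and those with $|w|^2\ge1/\log b$ have $\beta_j\le e^{-cb}\beta(K)$. Thus $\pi_n(\epsilon)\asymp\sqrt n\,(\log n)^{-1}e^{-nI^*}$, which is not of the form (15).

## 9 Summary and Conclusions

The clumping picture of [24] can be made exact for the training error. Each network is weighted by its Bahadur–Rao probability, and two networks share a clump when their tilted data distributions are within Hellinger distance of order $n^{-1/2}$. If the worst network is nondegenerate, the clump count is a ratio of determinants, which becomes that of Turmon and Fine as the tolerance shrinks. For an arbitrary analytic architecture and a fixed regular tolerance, the count grows like $b^\alpha(\log b)^m$. The rational number $\alpha$ acts as an effective dimension determined jointly by the architecture, the data and the tolerance.

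The results are asymptotic for a fixed architecture, and we claim no uniformity in $d$. In the singular case the constant $A$ is obtained as a limit and not in closed form. Threshold and ReLU activations fall outside our hypotheses.
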